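# One-Level Decomposition Algorithms without Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's one-level algorithm distributes the constraints of an optimization problem among independent subproblems. Its convergence theorem restricts the coupling between these subproblems. We ask which couplings can be coordinated at all, if the core may be chosen freely. Consider a strongly convex cost with Lipschitz gradient and condition number $\kappa$, under $m$ linearly independent affine equalities or inequalities in finite dimension. We prove that, if each subproblem receives fewer constraints than it has variables, then a fixed diagonal core gives global linear convergence, whatever the coupling. More generally, it suffices that no group of subproblems carry a self-contained square system of constraints. The convergence factor is $1-c\kappa^{-(m+1)}$, with $c$ independent of the cost. For additive quadratic cores that serve all costs of condition number $\kappa$, the exponent $m+1$ is optimal in the worst case. We also give a necessary and sufficient condition in the equality-constrained case and a sufficient condition in Hilbert spaces.

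**Key Words.** Convex programming, auxiliary problem principle, interaction prediction, decomposition, coordination, rates of convergence.

## 1. Introduction

Among the methods that Cohen derived from the auxiliary problem principle (Ref. 1), the *one-level algorithm* keeps explicit constraints in the subproblems and takes its new multipliers directly from their solutions. It includes Takahara's interaction prediction method and a resource allocation method. See Ref. 2 for a textbook account and Ref. 3 for an industrial application.

The algorithm replaces the constraint operator $D$ by an auxiliary operator $E$, which must be block diagonal for decomposition to occur. Theorem 5.1 of Ref. 1, following Cohen and Joalland (Ref. 4), proves convergence for quadratic costs and affine equalities under a positivity condition linking $E$ to $D$. Cohen observes that weak coupling should allow this condition to be met, gives a special strongly coupled example, and leaves its compatibility with the block structure unresolved.

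Related methods carry similar restrictions. Sequential convex programming with inexact Jacobians requires a good approximation of the true Jacobian (Ref. 5). One-shot methods assume a contractive iteration for the state equation (Ref. 6). Sensitivity-based distributed programming relies on generalized diagonal dominance or weak interaction. The closest work known to us is that of Pierer von Esch, Völz, and Graichen (Ref. 7). They show by examples that damping and proximal terms do not remove this last restriction. They then obtain local convergence for general couplings by changing the algorithm: the solutions of the subproblems are transformed before being used.

We leave the algorithm unchanged and ask the following question. *Given the constraints and their distribution among the subproblems, is there any additive core for which the one-level algorithm converges?*

For linearly independent affine constraints and smooth strongly convex costs in finite dimension, the answer is yes as soon as each subproblem has more variables than constraints. A constraint need not even involve the variables of the subproblem that receives it. The reason is that $E$ does not have to resemble $D$. It is enough that the rows of $E$ be, in a staggered way, *linearly independent* of those of $D$, and suitably weighted.

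Section 2 recalls the algorithm and shows that the positivity condition is rarely attainable for additive costs and many small subproblems. Section 3 proves convergence under the independence condition, and Section 4 determines when this condition can be met. Section 5 gives a lower bound that matches the worst-case rate. The proofs are in the Appendix.

Three ingredients have antecedents. Geometrically graded gains go back to Fisher and Fuller (Ref. 8). Lyapunov functions with a primal-dual cross term appear, for instance, in Qu and Li (Ref. 9). The graph condition used in Section 7.4 resembles accessibility in structural controllability (Ref. 10).

## 2. One-Level Algorithm and Coupling Condition

**2.1. Preliminaries.** Let $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_N$ be a product of nonzero real Hilbert spaces. The constraints are indexed by a nonempty finite or countable set $\mathcal I$, partitioned into possibly empty sets $\mathcal I_1,\dots,\mathcal I_N$. Subproblem $i$ owns $\mathcal U_i$ and receives the constraints in $\mathcal I_i$. We put $\mathcal C=\ell^2(\mathcal I)$. In finite dimension, we write

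$$n_i=\dim\mathcal U_i,\qquad m_i=|\mathcal I_i|,\qquad n=\sum n_i,\qquad m=\sum m_i .$$

Each constraint is an equality or an inequality. The cone $C\subset\mathcal C$ is defined by $c_j=0$ for the former and $c_j\ge0$ for the latter. Its conjugate cone is $C^*$, and $\mathcal N(p)$ is the normal cone to $C^*$ at $p$. The master problem is

$$\text{(MP)}\qquad \min_{u\in\mathcal U}J(u),\quad\text{subject to } Du-d\in-C .$$

Throughout, $D:\mathcal U\to\mathcal C$ is linear, bounded, and **surjective**.

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of differentiable convex functionals whose derivative is Lipschitz with constant $1$ and strongly monotone with constant $1/\kappa$. The value $1$ is only a normalization of the cost, and no additivity is assumed. For $J\in\mathcal F_\kappa$, the dual functional is differentiable and strongly concave. Hence there is a unique $z^*=(u^*,p^*)$ such that

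$$J'(u^*)+D^*p^*=0,\qquad Du^*-d\in\mathcal N(p^*), \tag{1}$$

and $u^*$ solves Problem (MP).

**2.2. Algorithm.** A *core* is a functional $\frac12\langle u,Bu\rangle+\langle p,Eu\rangle$, where $B$ and $E$ are bounded linear operators, $B$ is self-adjoint and strongly monotone, and $E$ is surjective. It is *additive* if $B$ and $E$ are block diagonal. In finite dimension, this requires $m_i\le n_i$ for all $i$, which we assume from now on. Given a core and $\epsilon,\rho>0$, Algorithm 5.1 of Ref. 1 reads as follows.

**Algorithm 2.1**

(i) Start from any $z^0=(u^0,p^0)$, with $k=0$.

(ii) Compute the solution $u^{k+1}$ and the multiplier $p^{k+1}$ of

$$\min_u\ \tfrac12\langle u,Bu\rangle+\langle\epsilon J'(u^k)-Bu^k,u\rangle+\langle p^k,(\epsilon D-E)u\rangle,$$

$$\text{subject to } E(u-u^k)+\rho(Du^k-d)\in-C .$$

(iii) Increase $k$ by one and repeat Step (ii).

For an additive core, Step (ii) consists of $N$ independent problems. The new iterate is the unique solution of

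$$B(u^{k+1}-u^k)+E^*(p^{k+1}-p^k)+\epsilon\,(J'(u^k)+D^*p^k)=0, \tag{2-1}$$

$$E(u^{k+1}-u^k)+\rho\,(Du^k-d)\in\mathcal N(p^{k+1}). \tag{2-2}$$

For a quadratic cost with Hessian $A$, the convergence theorem of Ref. 1 requires that

$$DA^{-1}E^*+EA^{-1}D^*\ \text{ be strongly monotone.} \tag{3}$$

In a large system, this is a severe restriction.

**Proposition 2.1.** Fix $\bar n$, assume that $1\le m_i\le n_i\le\bar n$, and let $D$ have independent standard Gaussian entries. The probability that (3) holds for some block-diagonal $E$ and some positive-definite block-diagonal $A$ tends to zero as $N\to\infty$.

## 3. Convergence under an Independence Condition

Let $s:\mathcal I\to\{1,\dots,\nu\}$ assign a *stage* to each constraint. A subscript $\le r$ or $\ge r$ means that only the constraints of the indicated stages are retained.

**Definition 3.1.** A *schedule of depth $\nu$* consists of such a map $s$ and a bounded block-diagonal operator $T:\mathcal U\to\mathcal C$ such that

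$$u\mapsto(D_{\le r}u,\ T_{\ge r}u)\quad\text{maps }\mathcal U\text{ onto }\mathcal C_{\le r}\times\mathcal C_{\ge r},\qquad r=1,\dots,\nu. \tag{4}$$

Taking $r=1$ shows that $T$ is surjective. Let $P$ be the orthogonal projector onto $\ker T$. For $0<g\le1$, let $\Lambda$ multiply the $j$th coordinate by $(\kappa/g^3)^{s(j)}$. We use the additive core and the steps

$$B=g^{-1}(P+T^*\Lambda T),\qquad E=\Lambda T,\qquad \epsilon=\rho=1. \tag{5}$$

**Theorem 3.1.** Let $(s,T)$ be a schedule of depth $\nu$, and let $g>0$ be below a threshold that depends only on $D,s,T$. There exist $M>0$ and $c\in(0,1)$, depending only on $D,s,T,g$, such that Algorithm 2.1 with (5) satisfies

$$\|z^k-z^*\|^2\le M\kappa^{\nu}\,\bigl(1-c\,\kappa^{-(\nu+1)}\bigr)^k\,\|z^0-z^*\|^2. \tag{6}$$

This holds for all $\kappa\ge1$, all $J\in\mathcal F_\kappa$, all $d$ and $z^0$, and every division of the constraints into equalities and inequalities.

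Informally, the mechanism is the following. The variables in $\ker T$ move fastest and enforce the constraints of stage 1. The variables tied to those constraints by $T$ are thereby released. On a slower time scale, they help enforce the constraints of stage 2, and so on. Condition (4) says that enough variables have been released at each stage.

**Remark 3.1.** If $(s,T)$ is a schedule, so is $(s,-T)$. Thus, for small $g$, the algorithm converges with both $E$ and $-E$, and the same $B$. Condition (3) holds for at most one of them.

There is also a local statement for nonlinear constraints $\Theta(u)\in-C$. The algorithm of Ref. 1 is then given by (2), with $\Theta'(u^k)^*p^k$ and $\Theta(u^k)$ in place of $D^*p^k$ and $Du^k-d$.

**Corollary 3.1.** In finite dimension, let $J$ and $\Theta$ be of class $C^2$, not necessarily convex. Let $z^*$ be a Karush–Kuhn–Tucker point at which the Hessian of the Lagrangian in $u$ has its eigenvalues in $[1/\kappa,1]$. Assume that the Jacobian $D=\Theta'(u^*)$ of all the constraints has a schedule. Then, with the core of Theorem 3.1, the iterates converge linearly to $z^*$ from every sufficiently close starting point.

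Strict complementarity is not required.

## 4. Couplings That Can Be Coordinated

**4.1. Finite Dimension.** Only one configuration prevents the existence of a schedule.

**Definition 4.1.** A nonempty set $\mathcal R$ of subproblems is *rigid* if $m_i=n_i$ for all $i\in\mathcal R$ and the constraints received by $\mathcal R$ involve only the variables owned by $\mathcal R$.

**Theorem 4.1.** Let $\mathcal U_i=\mathbb R^{n_i}$ for all $i$.

(a) A schedule exists if and only if there is no rigid set. In that case, there is one of depth at most $m$.

(b) If $m_i\le\theta n_i$ for all $i$, with $0<\theta<1$, there is a schedule of depth at most $1+\log m/\log(1/\theta)$.

In both cases, the rows of $T$ can be taken to be distinct coordinate functionals.

With such a $T$, the operator $B$ in (5) is diagonal, and each auxiliary constraint fixes or bounds a single variable. If $m_i<n_i$ for all $i$, there is no rigid set. Theorems 3.1 and 4.1 then give a globally convergent decomposition for *every* surjective $D$.

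**Remark 4.1.** The traditional choice in interaction prediction is the block-diagonal part $T$ of $D$. Suppose that $N\ge2$ and $m_i<n_i$ for all $i$, number the constraints arbitrarily, and put $s(j)=j$. Then $(s,T)$ is a schedule for almost every $D$.

Indeed, (4) is a rank condition, so it suffices to meet it with one matrix for each $r$. Take the rows $T_j$, $j\ge r$, to be distinct coordinate functionals of their own subproblems. Let $D_r-T_r$ be an unused coordinate of another subproblem, and let the rows $D_j$, $j<r$, be further unused coordinates.

Thus, generically, the traditional subproblem constraints only need to be rescaled and combined with the weights (5).

For equality constraints, we can also settle the case in which rigid sets exist. Their union is rigid. Let $D_0$ be the corresponding square submatrix of $D$, which is invertible because $D$ is surjective.

**Theorem 4.2.** In finite dimension and with $C=\{0\}$, the following statements are equivalent.

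(i) For some $\kappa$, some $J\in\mathcal F_\kappa$, and some $d$, there are an additive core and steps $\epsilon,\rho>0$ such that $u^k\to u^*$ from every $z^0$.

(ii) For every $\kappa$, there is an additive core such that, with $\epsilon=\rho=1$, $z^k\to z^*$ linearly for all $J\in\mathcal F_\kappa$, all $d$, and all $z^0$.

(iii) Either there is no rigid set, or $I-E_0^{-1}D_0$ has spectral radius less than one for some invertible block-diagonal $E_0$.

The cost therefore plays no part in the answer. The only possible obstruction is a square linear system, in which there is nothing to optimize. It does occur. For two scalar subproblems and

$$D=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

the matrix in (iii) has trace $2$ for every $E_0$.

**4.2. Infinite Dimension.** When every subproblem has infinitely many degrees of freedom on the constraint set, one stage suffices.

**Theorem 4.3.** Assume that, for each $i$, the restriction to $\ker D$ of the projection $\mathcal U\to\mathcal U_i$ is not compact. Then there is a schedule of depth one.

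For example, let $D$ represent the dynamics and initial conditions of interconnected linear differential systems with bounded coefficients on a finite horizon, with states in $H^1$ and controls in $L^2$. Every control extends boundedly to an element of $\ker D$. The assumption thus holds whenever each subsystem owns a control, however strong the interconnections are.

## 5. Cost of Decomposition

With the nonadditive core $B=I$, $E=D$ and unit steps, Algorithm 2.1 is the projected-gradient method, whose convergence factor is $1-1/\kappa$. Theorems 3.1 and 4.1(a) give only $1-c\kappa^{-(m+1)}$. In the worst case, this loss cannot be avoided.

Consider $m+1$ subproblems, each owning one of the scalar variables $u_0,\dots,u_m$. For $j=1,\dots,m$, let the owner of $u_j$ receive the constraint

$$u_{j-1}=0. \tag{7}$$

A rigid set would contain $j-1$ together with $j$, and it cannot contain $0$. Hence there is none.

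**Theorem 5.1.** For the constraints (7), fix any additive core and any $\epsilon,\rho>0$. Suppose that the iteration matrix of Algorithm 2.1 has spectral radius at most $1-\gamma$, with $\gamma>0$, for every cost

$$J(u)=\tfrac12\sum_{j=0}^m a_ju_j^2,\qquad a_j\in[1/\kappa,1].$$

Then

$$\gamma\le2(2m+1)^2\,\kappa^{-(m+1)}.$$

For this example, the best $\gamma$ is therefore of exact order $\kappa^{-(m+1)}$ as $\kappa\to\infty$. In particular, no single additive core, with fixed steps, serves all condition numbers.

## 6. Discussion and Conclusions

For the problems considered here, weak coupling is not a prerequisite of one-level coordination. In finite dimension and in the absence of a rigid set, a fixed additive core always exists, and it depends on the cost only through its two curvature bounds. An unfavorable distribution of the constraints is paid for in speed.

The weights (5) are conservative, and we make no claim that they outperform price coordination, which needs no coupling condition either. Theorem 5.1 is a worst-case statement about fixed quadratic cores that serve a whole class of costs. Particular problems may allow much better rates.

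Two questions remain. We do not know whether the exponent of $\kappa$ must grow with $m$ under the assumption of Theorem 4.1(b). We also have no counterpart of Theorem 4.2 for rigid sets that contain inequalities.

## 7. Appendix: Proofs

**7.1. Proof of Proposition 2.1.** Select one constraint in each subproblem. Let $d_{ij}\in\mathcal U_j$ be the part of the $i$th selected row that acts on $\mathcal U_j$. Suppose that (3) holds. The $j$th selected column $e_j$ of $A^{-1}E^*$ lies in $\mathcal U_j$, and the matrix $X_{ij}=\langle d_{ij},e_j\rangle$ has a positive-definite symmetric part. Hence $e_j\ne0$ and

$$X_{ij}X_{ji}<X_{ii}X_{jj},\qquad i\ne j. \tag{8}$$

These inequalities are unchanged by normalizing the $e_j$, so we take $\|e_j\|=1$.

Choose $\omega$, depending only on $\bar n$, such that $\|d_{jj}\|\le\omega$ with probability at least $3/4$, and call $j$ *good* if this happens. With probability tending to one, at least $N/2$ indices are good. We condition on the $d_{jj}$.

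The unit sphere of each $\mathcal U_j$ has a $\frac12$-net with at most $K=K(\bar n)$ points. Fix a net point $c_j$ for each $j$. For a pair of good indices, the event

$$\|d_{ij}-4\omega c_j\|\le\omega,\qquad\|d_{ji}-4\omega c_i\|\le\omega$$

has probability at least some $\eta=\eta(\bar n)>0$. These events are independent for different pairs. If $e_i,e_j$ are within $\frac12$ of $c_i,c_j$, the event forces $X_{ij},X_{ji}>\omega$, contrary to (8). A union bound over the net points bounds the probability in question by

$$o(1)+K^N(1-\eta)^{N(N-2)/8},$$

which tends to zero. □

**7.2. Proof of Theorem 3.1.** The letter $K$ denotes constants that depend only on $D,s,T$, and not on $g$ or $\kappa$. Let $\Pi_r$ be the coordinate projector onto stage $r$, write $\|y\|_B^2=\langle y,By\rangle$, and set

$$\mu=\kappa/g^3,\qquad R=T^*(TT^*)^{-1},\qquad S=g\Lambda .$$

Since $TR=I$ and $RT=I-P$, we have

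$$B^{-1}=g(P+R\Lambda^{-1}R^*),\qquad B^{-1}E^*=gR,\qquad EB^{-1}E^*=S, \tag{9}$$

$$\|B^{-1}\|\le Kg,\qquad\|S^{-1}\|\le g^2/\kappa. \tag{10}$$

*Step 1. A triangular operator.* Each operator in (4) has a bounded right inverse. Applying the $r$th one to $(\Pi_rq,0)$ and summing over $r$ defines a bounded $V:\mathcal C\to\mathcal U$ with

$$DV=I+\sum_{r'>r}\Pi_{r'}DV\Pi_r,\qquad \Pi_{r'}TV\Pi_r=0\quad\text{for } r'\ge r .$$

Let $W=\sum_r\tau^r\Pi_r$. As $\tau\to\infty$, $W^{-1}DVW\to I$ in norm. For a fixed large $\tau$, therefore,

$$\langle DVW^2q,q\rangle=\langle (W^{-1}DVW)Wq,Wq\rangle\ge\tfrac12\|q\|^2 .$$

Consequently, a small positive multiple $\Gamma$ of $VW^2$ satisfies

$$\langle D\Gamma q,q\rangle\ge\|\Gamma q\|^2+2\delta\|q\|^2\qquad\text{for all }q, \tag{11}$$

with some $\delta\in(0,1/8]$. Both $\Gamma$ and $\delta$ depend only on $D,s,T$.

The range of $T\Gamma\Pi_r$ involves only stages below $r$. By (5),

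$$\|B\Gamma\Pi_r\|\le Kg^{-1}\mu^{r-1},\qquad \|B^{1/2}\Gamma\Pi_r\|^2\le\|\Gamma\|\,\|B\Gamma\Pi_r\|\le Kg^{-1}\mu^{r-1}.$$

Now $S\Pi_r=g\mu^r\Pi_r$ and $1/(g^2\mu)=g/\kappa$. Summing over the $\nu$ stages shows that $\|B\Gamma S^{-1}\|$ and $\|B^{1/2}\Gamma S^{-1/2}\|^2$ are at most $Kg/\kappa$. Taking adjoints, we find that $H=S^{-1}\Gamma^*B$ satisfies

$$\|Hy\|\le K(g/\kappa)\|y\|,\qquad\|Hy\|_S^2\le Kg\|y\|_B^2. \tag{12}$$

*Step 2. The recursion.* Put

$$v=u^k-u^*,\qquad q=p^k-p^*,\qquad w=J'(u^k)-J'(u^*),$$

$$\ell=J'(u^k)+D^*p^k=w+D^*q .$$

By (2-1) and (9),

$$u^{k+1}-u^k=-B^{-1}\ell-gR(p^{k+1}-p^k). \tag{13}$$

Hence $E(u^{k+1}-u^k)=-gR^*\ell-S(p^{k+1}-p^k)$. We insert this in (2-2). Since $S$ is diagonal and $C^*$ is a product of intervals, the result is

$$p^{k+1}=\operatorname{proj}_{C^*}\bigl[p^k+S^{-1}(Du^k-d-gR^*\ell)\bigr]. \tag{14}$$

Likewise, (1) gives $p^*=\operatorname{proj}_{C^*}[p^*+S^{-1}(Du^*-d)]$. Define

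$$y=v+gRq,\qquad h=Hy,\qquad f=Dv-gR^*\ell,$$

and mark values at step $k+1$ by a superscript $+$. Projection onto an interval is nondecreasing and nonexpansive. Thus, for some $t_j\in[0,1]$,

$$y^+=y-B^{-1}\ell,\qquad h^+=h-S^{-1}\Gamma^*\ell,\qquad q_j^+=t_j\,(q+S^{-1}f)_j. \tag{15}$$

*Step 3. A Lyapunov function.* We need a cross term between $q$ and $h$ that the factors $t_j$ cannot increase. For real $x,\xi$, let

$$\psi(x,\xi)=\int_0^{|x|}\max(t+\xi\operatorname{sign}x,\,0)\,dt .$$

The integrand is nonnegative and differs from $t$ by at most $|\xi|$. Therefore,

$$\psi(tx,\xi)\le\psi(x,\xi)\quad(0\le t\le1),\qquad \tfrac14x^2-\xi^2\le\psi(x,\xi)\le x^2+\tfrac12\xi^2. \tag{16}$$

For $x>0$, the partial derivatives of $\psi$ are $\max(x+\xi,0)$ and $\max(x+\xi,0)-\max(\xi,0)$. Both differ from $x$ by at most $|\xi|$. The same bound holds for $x<0$, because $\psi(-x,-\xi)=\psi(x,\xi)$. Moreover, $\psi$ is locally Lipschitz and vanishes on the line $x=0$. A segment either lies in this line or meets it at most once. Integration along a segment thus gives

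$$\psi(x+\alpha,\xi+\beta)\le\psi(x,\xi)+x(\alpha+\beta)+(|\xi|+|\alpha|+|\beta|)(|\alpha|+|\beta|). \tag{17}$$

With $S_j$ the diagonal entries of $S$, define

$$F=\tfrac12\|y\|_B^2+\sum_jS_j\,\psi(q_j,h_j).$$

By (12) and (16), if $g$ is small enough,

$$\tfrac14(\|y\|_B^2+\|q\|_S^2)\le F\le\|y\|_B^2+\|q\|_S^2. \tag{18}$$

*Step 4. Decrease.* Let $\zeta_j=|f_j|+|(\Gamma^*\ell)_j|$. From (15)–(17),

$$F^+-F\le-\langle y,\ell\rangle+\tfrac12\langle\ell,B^{-1}\ell\rangle+\langle q,f-\Gamma^*\ell\rangle+\|h\|\|\zeta\|+\|S^{-1}\|\|\zeta\|^2 .$$

After substitution of $y$, $f$, and $\ell$, the terms $\langle q,Dv\rangle$ cancel. The right-hand side becomes $\Delta_1+\Delta_2$, where

$$\Delta_1=-\langle v,w\rangle-\langle\Gamma q,w\rangle-\langle D\Gamma q,q\rangle,$$

$$\Delta_2=-2g\langle Rq,\ell\rangle+\tfrac12\langle\ell,B^{-1}\ell\rangle+\|h\|\|\zeta\|+\|S^{-1}\|\|\zeta\|^2 .$$

Set $Q=\|v\|^2/\kappa+\|w\|^2+\|q\|^2$. Strong monotonicity gives $\langle v,w\rangle\ge\|v\|^2/\kappa$. The Baillon–Haddad inequality for a convex functional with a $1$-Lipschitz derivative (Ref. 11) gives $\langle v,w\rangle\ge\|w\|^2$. We average these two bounds and use (11) together with $|\langle\Gamma q,w\rangle|\le\|\Gamma q\|^2+\frac14\|w\|^2$. This yields

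$$\Delta_1\le-\|v\|^2/(2\kappa)-\tfrac14\|w\|^2-2\delta\|q\|^2\le-2\delta Q .$$

Next,

$$\|\ell\|^2\le KQ,\qquad\|y\|^2+\|\zeta\|^2\le K\kappa Q .$$

By (10) and (12), each of the four terms of $\Delta_2$ is at most $KgQ$. Hence, for $g$ below a threshold independent of $\kappa$,

$$F^+\le F-\delta Q. \tag{19}$$

Fix such a $g$. The norms of $B$ and $S$ are $O(\kappa^\nu)$, and those of their inverses are $O(1)$. The map $(v,q)\mapsto(y,q)$ is an isomorphism independent of $\kappa$. By (18), there is a constant $K'\ge1$, depending only on $D,s,T,g$, such that

$$\|z^k-z^*\|^2/K'\le F\le K'\kappa^\nu\|z^k-z^*\|^2\le K'\kappa^{\nu+1}Q .$$

Together with (19), this proves (6), with $c=\delta/K'$ and $M=K'^2$. □

**7.3. Proof of Corollary 3.1.** We first record a consequence of Theorem 3.1. The iteration map $\Phi:z^k\mapsto z^{k+1}$ is Lipschitz, by (13) and (14). By (6), there is a $k_0$ such that $\|\Phi^{k_0}(z)-z^*\|\le\frac12\|z-z^*\|$ for all $z$. The function

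$$Y(z)=\sum_{k=0}^{k_0-1}\|\Phi^k(z)-z^*\|$$

is Lipschitz, is equivalent to $\|z-z^*\|$, and satisfies $Y(\Phi(z))\le Y(z)-\frac12\|z-z^*\|$. Hence there are $\sigma<1$ and $K''$ such that

$$Y(\Phi(z)+e)\le\sigma Y(z)+K''\|e\|\qquad\text{for all }z,e. \tag{20}$$

Now let $A$ be the Hessian of the Lagrangian at $z^*$. Take for $\Phi$ the iteration map of the problem with cost

$$\langle J'(u^*),u-u^*\rangle+\tfrac12\langle u-u^*,A(u-u^*)\rangle$$

and constraint $\Theta(u^*)+D(u-u^*)\in-C$. Its primal-dual solution is $z^*$. The Lagrangian gradients and the constraint values of the two problems differ by $o(\|z-z^*\|)$. Formulas (13) and (14) are Lipschitz in these quantities, so the true iteration map is $\Phi(z)+o(\|z-z^*\|)$. By (20), $Y$ decreases geometrically near $z^*$. □

**7.4. Proof of Theorem 4.1.** *Necessity in (a).* Let $\mathcal R$ be rigid, with $n'$ variables and $n'$ constraints in all, and suppose that a schedule exists. Among these constraints, take one, $j$, of lowest stage $r$. The operator in (4) contains the $n'$ rows of $T$ that belong to $\mathcal R$, as well as row $j$ of $D$. These are $n'+1$ functionals of $n'$ variables, so the operator is not surjective.

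*Construction by deletion.* Consider a matrix of full row rank whose rows and columns are distributed among the subproblems. A *round* first deletes a set of columns, in such a way that the row rank stays full. It then deletes from each subproblem as many rows as that subproblem has lost columns. A subproblem left without columns is discarded. A round preserves the differences $n_i-m_i$.

Suppose that $\nu$ rounds remove all the rows of $D$. Give stage $\nu+1-t$ to the rows deleted in round $t$. Pair these rows bijectively with the columns deleted from the same subproblem in that round, and let the rows of $T$ be the corresponding coordinate functionals.

For $r=\nu+1-t$, the operator $T_{\ge r}$ is surjective, and its kernel is spanned by the coordinates that survive round $t$. By the definition of a round, $D_{\le r}$ is surjective on this kernel. Thus (4) holds.

In the rest of the proof, $D,m,n,m_i,n_i$ refer to the current matrix.

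*Sufficiency in (a).* Assume that $m\ge1$ and that there is no rigid set. It suffices to find a round that deletes one row and creates no rigid set.

Call a column *eligible* if its subproblem has a row and some vector of $\ker D$ is nonzero at that coordinate. Deleting an eligible column preserves the rank.

Eligible columns exist. Otherwise, $\ker D$ is contained in the space of the variables of the set $Z$ of subproblems without rows, so that

$$n-m\le\sum_{i\in Z}n_i\le n-m .$$

Then $D$ vanishes on that space, and $m_i=n_i$ outside $Z$. The complement of $Z$ would be rigid.

Draw an arc $i\to i'$ if a row of $i'$ has a nonzero entry in a column of $i$. Let the *height* of $i'$ be the length of a shortest path to $i'$ from the set $\{i:m_i<n_i\}$. All heights are finite, since the unreachable subproblems would form a rigid set. In each subproblem of positive height, select a *witness row* that has a nonzero entry in a subproblem of smaller height.

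Delete an eligible column $x$ whose subproblem $i$ has the greatest possible height. Delete also a row of $i$, avoiding its witness row if another row is available. If a witness row is deleted, then $m_i=n_i=1$ and $i$ is discarded. Hence every surviving subproblem of positive height keeps its witness row.

Suppose that the new matrix has a rigid set $\mathcal R$. We keep the heights computed before the deletion. Take $i'\in\mathcal R$ of least height. This height is positive, because $m_{i'}=n_{i'}$. The witness row $j$ of $i'$ has a nonzero entry in a subproblem of smaller height, which lies outside $\mathcal R$. By rigidity, this entry must be in the deleted column. Thus $D_{jx}\ne0$, and all the members of $\mathcal R$ are higher than $i$.

Take $v\in\ker D$ with $v_x\ne0$. Every member of $\mathcal R$ has a row, and by the choice of $x$ none has an eligible column. Therefore $v$ vanishes on the variables of $\mathcal R$. Row $j$ involves only these variables and $x$, so

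$$0=(Dv)_j=D_{jx}v_x\ne0,$$

a contradiction.

*Proof of (b).* The inequalities $m_i\le\theta n_i$ are preserved by rounds. Choose $m$ linearly independent columns, of which $\beta_i$ belong to subproblem $i$. From each subproblem, delete $\min(m_i,n_i-\beta_i)$ of the other columns, and as many rows. This is a round.

Afterward, subproblem $i$ either has no rows or has exactly $\beta_i$ columns. In both cases, it has at most $\theta\beta_i$ rows. Since $\sum\beta_i=m$, at most $\theta m$ rows remain. The number of rows is thus multiplied by at most $\theta$ in each round, which gives the stated depth. □

**7.5. Proof of Theorem 4.2.** Clearly, (ii) implies (i). If there is no rigid set, (iii) holds, and (ii) follows from Theorems 3.1 and 4.1. Otherwise, let the subscript $0$ refer to the union of the rigid sets and the subscript $1$ to the other subproblems, so that

$$D=\begin{bmatrix}D_0&0\\D_{10}&D_1\end{bmatrix}.$$

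For any additive core, $E_0$ is invertible, and (2-2) gives

$$u_0^{k+1}-u_0^*=(I-\rho E_0^{-1}D_0)(u_0^k-u_0^*). \tag{21}$$

Hence (i) implies (iii), with $E_0/\rho$ in place of $E_0$.

Assume (iii). On the rigid part, use this $E_0$ and $B_0=I$. By (21), $u_0^k\to u_0^*$ linearly.

The matrix $D_1$ is surjective, because $D$ is surjective and $D_0$ is invertible. It has no rigid set, since such a set could be added to the rigid part of $D$. On the remaining variables, if any, use the core (5) for $D_1$. If $D_1$ has no rows, use $B_1=I$ instead; this gives a gradient iteration, for which (20) also holds.

Let $\Phi$ be the iteration map for the cost $J(u_0^*,\cdot)\in\mathcal F_\kappa$ and the constraint $D_1u_1=d_1-D_{10}u_0^*$. The recursion for $(u_1^k,p_1^k)$ does not involve $p_0^k$, and it differs from $\Phi$ by $O(\|u_0^k-u_0^*\|)$. By (20), these variables converge linearly.

Finally, (2-1) gives

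$$p_0^{k+1}-p_0^*=(I-D_0E_0^{-1})^*(p_0^k-p_0^*)+e^k,$$

where $e^k\to0$ linearly. The matrix here has the same spectrum as $I-E_0^{-1}D_0$. Hence $p_0^k$ converges linearly too. □

**7.6. Proof of Theorem 4.3.** Let $P_0$ be the orthogonal projector onto $\ker D$. Its restriction to $\mathcal U_i$ is the adjoint of the operator in the statement, so it is not compact. By the spectral theorem, there are $\eta>0$ and infinite-dimensional closed subspaces $\mathcal V_i\subset\mathcal U_i$ on which $\|P_0\varphi\|\ge\eta\|\varphi\|$.

Enumerate $\mathcal I$. For each $j$ in turn, with $j\in\mathcal I_i$, choose a unit vector $\varphi_j\in\mathcal V_i$ orthogonal to $\varphi_{j'}$ and $P_0\varphi_{j'}$ for all earlier $j'$. This is possible because only finitely many linear conditions are imposed.

The operator $Tu=(\langle\varphi_j,u\rangle)_j$ is bounded and block diagonal. The vectors $P_0\varphi_j$ are mutually orthogonal, so $\|P_0T^*q\|\ge\eta\|q\|$. Hence $T$ maps $\ker D$ onto $\mathcal C$. Since $D$ is surjective, so is $u\mapsto(Du,Tu)$. This is (4) with $\nu=1$. □

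**7.7. Proof of Theorem 5.1.** An additive core has the form $B=\operatorname{diag}(b_0,\dots,b_m)$ and $(Eu)_j=e_ju_j$, with $b_j>0$ and $e_j\ne0$. Let $A=\operatorname{diag}(a_j)$. By (2), $1+\lambda$ is an eigenvalue of the iteration matrix if the system

$$(\lambda B+\epsilon A)u+(\lambda E+\epsilon D)^{\mathsf T}p=0,\qquad(\lambda E+\rho D)u=0$$

has a nonzero complex solution.

For $\lambda\ne0$, the second equation is solved by

$$u_j=(-\rho/\lambda)^j/(e_1\cdots e_j).$$

The kernel of $\lambda E+\epsilon D$ is spanned by the vector $\tilde u$ given by the same formula, with $\epsilon$ in place of $\rho$. The first equation can be solved for $p$ exactly when $\tilde u^{\mathsf T}(\lambda B+\epsilon A)u=0$. This means that $\lambda$ is a root of

$$\chi(\lambda)=\sum_{j=0}^m\tau_j\lambda^{2(m-j)}(b_j\lambda+\epsilon a_j),\qquad\tau_j=\frac{(\epsilon\rho)^j}{(e_1\cdots e_j)^2}>0 .$$

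Since $\chi(0)\ne0$, all $2m+1$ roots satisfy $|1+\lambda|\le1-\gamma$. Therefore,

$$\operatorname{Re}\lambda<0,\qquad\gamma\le|\lambda|\le2. \tag{22}$$

In order of decreasing degree, the coefficients of $\chi$ are $c_{2j}=\tau_jb_j$ and $c_{2j+1}=\epsilon\tau_ja_j$. We use Asner's theorem (Ref. 12): if a real polynomial with positive leading coefficient has all its roots in the open left half-plane, then every minor of its Hurwitz matrix is nonnegative. The first two rows of that matrix are $(c_1,c_3,\dots)$ and $(c_0,c_2,\dots)$. Hence $c_{2j+1}c_{2j+2}\ge c_{2j}c_{2j+3}$, that is,

$$a_jb_{j+1}\ge a_{j+1}b_j,\qquad j=0,\dots,m-1 .$$

The core is the same for all the costs. Choosing $a_j=1/\kappa$ and $a_{j+1}=1$, for each $j$ in turn, we obtain $b_m\ge\kappa^mb_0$.

Now apply (22) to the sum of the roots when $a_0=1$, and to the sum of their reciprocals when $a_m=1/\kappa$. This gives

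$$\epsilon/b_0\le2(2m+1),\qquad\kappa b_m/\epsilon\le(2m+1)/\gamma .$$

Multiplying these inequalities yields $\kappa^{m+1}\le\kappa b_m/b_0\le2(2m+1)^2/\gamma$. □
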